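# Finding Near-Minimal Completions of State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An imperfect state representation $f$ can be completed by adding learned coordinates until the model predicts a dynamical system $M$ exactly. The PSR-$f$ theory of Jiang, Kulesza, and Singh does this with $\mathrm{rank}(M)-\mathrm{rank}(f;M)$ core tests. We ask how many learned coordinates are really necessary. The minimum can be exponentially smaller, since an exact model need not express long-range predictions linearly in its state. We characterize the minimum and give a spectral algorithm that approaches it. With $m$ features, one of them constant, the algorithm finds an exact model at most $m$ times larger than the smallest one expressible in the supplied tests. It uses polynomially many operations, is consistent, and needs neither core tests nor a system of finite rank. The factor is essentially optimal: under the Learning With Errors assumption, no efficient algorithm achieves $m^{1-\delta}$, even for binary HMMs with exact statistics and fully relevant features.

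## 1 Introduction

The dimension of the learned state determines how many parameters a model of a dynamical system must estimate. For Predictive State Representations (PSRs) [2], the smallest possible dimension is well understood. It is the rank of a matrix of observable probabilities [5], and spectral algorithms attain it with one singular value decomposition (SVD) [3, 4].

Jiang, Kulesza, and Singh [1] introduced the PSR-$f$, in which a user supplies part of the state as a function $f$ of history and only the rest is learned. They showed that a minimal set of tests that is *core* with respect to $f$ has $\mathrm{rank}(M)-\mathrm{rank}(f;M)$ elements, and that such tests give an exact model. However, core tests make every prediction linear in the state. A PSR-$f$ only has to predict one step ahead and update its learned coordinates, because it is handed a fresh value of $f$ after each observation. So how small can an exact PSR-$f$ be, and can a small one be learned?

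In this work we identify exact PSR-$f$s with subspaces that are shift-invariant modulo the features. We give a simple system for which one learned coordinate replaces $2^\ell-2$ core tests (Sec. 3). Our main result is a spectral algorithm whose output is within a factor $m$ of the minimum. Its key step is to take the null space of a random Kronecker combination of the usual observable matrices (Sec. 4). We then show that improving the factor to $m^{1-\delta}$ would break a standard cryptographic assumption (Sec. 5).

## 2 Background

A system $M$ emits symbols from a finite set $\mathcal O$. Let $P(x)$ be the probability that its output begins with $x\in\mathcal O^*$, let $P(t|h)=P(ht)/P(h)$, and let $\epsilon$ be the empty sequence. We assume $P(x)>0$ for all $x$.

The user provides $f:\mathcal O^*\to\mathbb R^m$ with linearly independent coordinates. We take $f_1\equiv1$. This convention saves at most one learned coordinate, since a constant can always be maintained as learned state.

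**Functions of history** We weight every function of history by $P$, which makes state updates linear. For $v:\mathcal O^*\to\mathbb R$, define the shift $(S_ov)(h)=v(ho)$, and let $S_\epsilon$ be the identity. Define

$$F=\mathrm{span}\{Pf_1,\dots,Pf_m\},\qquad R=\mathrm{span}\{h\mapsto P(ht):t\in\mathcal O^*\}.$$

Both spaces contain $P$. In the terminology of [1], $\mathrm{rank}(M)=\dim R$ and $\mathrm{rank}(f;M)=\dim(R\cap F)$, and $f$ is *linearly relevant* when $F\subseteq R$. A set of tests is core for $M$ when its functions span $R$.

**Feature tests** A *feature test* is a pair $(t,i)$, associated with the function $h\mapsto P(ht)f_i(ht)$. Ordinary tests are the case $i=1$. For finite sets $\mathcal T$ of feature tests and $\mathcal H$ of histories, $P_{\mathcal T,\mathcal H}$ is the $|\mathcal T|\times|\mathcal H|$ matrix of values of these functions. We write $o\mathcal T=\{(ot,i):(t,i)\in\mathcal T\}$. The matrix $P_{f,\mathcal H}$ has columns $P(h)f(h)$, and the row vector $P_{o,\mathcal H}$ has entries $P(ho)$. Since $f$ is known, all of these can be estimated by counting.

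## 3 Completions: Definitions and Properties

We keep the prediction and update rules of [1], and allow the learned part of the state to be any function.

**Definition 1.** *An exact PSR-$f$ of size $s$ is a function $z:\mathcal O^*\to\mathbb R^s$ with parameters $\{B_o\},\{\beta_o\}$ such that, for all $h$ and $o$,*

$$b(h)=\begin{bmatrix}z(h)\\ f(h)\end{bmatrix},\qquad P(o|h)=\beta_o^\top b(h),\qquad z(ho)=\frac{B_o\,b(h)}{\beta_o^\top b(h)}.\tag{1}$$

*The completion dimension $c(f;M)$ is the least such $s$, or $\infty$ if there is none.*

**Definition 2.** *A finite-dimensional space $W$ of functions is closed if $S_oW\subseteq W+F$ for all $o\in\mathcal O$. A completion is a closed space containing $P$, and it is minimal if it properly contains no completion. For any finite-dimensional $W$, let $\mathrm{size}(W)=\dim W-\dim(W\cap F)$.*

**Proposition 1.** *$c(f;M)$ is the least size of a completion.*

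Proofs for this section are in Appendix A. When $M$ has finite rank, $R$ is a completion of size $\mathrm{rank}(M)-\mathrm{rank}(f;M)$, which is the count in [1, Theorem 2]. When $m=1$, every completion is shift-invariant and hence contains $R$, and we recover classical minimality. One more feature changes the picture.

### 3.1 Core tests can be far from minimal

Let $\mathcal O=\{0,1\}$ and $\ell\ge2$. Let $\mathrm{lag}_j(h)$ be the $j$-th most recent symbol of $h$, padding short histories with zeros. Consider the seasonal process

$$P(1|h)=\tfrac14\big(1+\mathrm{lag}_1(h)+\mathrm{lag}_\ell(h)\big),\qquad f=(1,\mathrm{lag}_\ell).\tag{2}$$

**Proposition 2.** *In Eq.(2), $\mathrm{rank}(M)-\mathrm{rank}(f;M)=2^\ell-2$, while $c(f;M)=1$. If $f_2(\epsilon)$ is changed from $0$ to $1$, then $\mathrm{rank}(f;M)=1$, while $c(f;M)\le2$.*

The second statement shows that even a feature that is not linearly relevant can give an exponential saving.

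### 3.2 Completions within a set of tests

A spectral algorithm sees only finitely many tests. Let $E$ be the span of the functions of $\mathcal T$, and let $c_{\mathcal T}$ be the least size of a completion contained in $E$.

**Proposition 3.** *$c_{\mathcal T}=c(f;M)$ in each of the following cases:*

1. *$f$ is linearly relevant and $\mathcal T$ is core for $M$.*
2. *$\mathcal T$ contains all feature tests of length at most $c(f;M)$.*

For a space $V$, write $V^+=V+\sum_{o\in\mathcal O}S_oV+F$. We say that $\mathcal H$ is *separating* if no nonzero function in $E^+$ vanishes on $\mathcal H$. This replaces the requirement of core histories. A separating set of at most $(|\mathcal O|+1)|\mathcal T|+m$ histories always exists, even when $\mathrm{rank}(M)=\infty$.

## 4 Spectral Learning of Small Completions

Let $\mathrm{range}(A)$ and $\mathrm{null}(A)$ denote orthonormal bases computed by SVD. Let $\Pi$ be the orthogonal projector onto the null space of $P_{f,\mathcal H}$, and set

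$$L_o=\Pi\,P_{o\mathcal T,\mathcal H}^\top,\qquad o\in\bar{\mathcal O}:=\mathcal O\cup\{\epsilon\}.$$

Suppose $\mathcal H$ is separating. Each $v\in E$ then has a unique coefficient vector $u$ in the column space of $P_{\mathcal T,\mathcal H}$, and $L_ou$ represents $S_ov$ modulo $F$. We store a subspace of $E$ as a matrix $U$ of orthonormal coefficient vectors. Both subroutines below leave the zero subspace unchanged.

### 4.1 A simple algorithm

A first idea is to discard functions whose updates cannot be expressed. Algorithm 1 replaces a subspace $V$ by $\{v\in V:S_ov\in V+F\text{ for all }o\}$.

---
**Algorithm 1** Prune

**Input:** $U$.

1. $Y:=\mathrm{range}(L_\epsilon U)$.
2. Let $A$ be the vertical stack of $(I-YY^\top)L_oU$ over $o\in\mathcal O$.

**Output:** $U\cdot\mathrm{null}(A)$.

---

Repeated pruning yields the largest closed subspace of $E$. This is a completion whenever $c_{\mathcal T}<\infty$, so core tests are already unnecessary. But it can be far too large: given core tests for Eq.(2), pruning removes nothing.

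### 4.2 Isolating small completions with a random null space

A small completion grows very little under shifts. To exploit this, fix a budget $k\ge0$ and score each subspace by

$$\Phi_k(V)=p\dim V-q\dim(V^+/F),\qquad p=km+1,\quad q=p+m.\tag{3}$$

Algorithm 2 maximizes this score using two SVDs.

---
**Algorithm 2** Shrink

**Input:** $U$, budget $k$.

1. Set $p,q$ as in Eq.(3), and $d:=q|\mathcal T|(|\mathcal T|+|\mathcal H|)$.
2. Draw independent standard Gaussian matrices $Z_o\in\mathbb R^{dq\times dp}$ for $o\in\bar{\mathcal O}$.
3. $Y:=\mathrm{null}\big(\sum_{o\in\bar{\mathcal O}}Z_o\otimes L_oU\big)$.
4. Split $Y$ into $dp$ consecutive row blocks $Y_1,\dots,Y_{dp}$ of equal height.

**Output:** $U\cdot\mathrm{range}([Y_1\ \cdots\ Y_{dp}])$.

---

**Lemma 1.** *Let $U$ represent $E'\subseteq E$. Among subspaces of $E'$, $\Phi_k$ has a maximizer contained in every other maximizer. Algorithm 2 returns it with probability one.*

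The next lemma is the central observation. The maximizer is small, and yet it retains every small minimal completion.

**Lemma 2.** *Let $V$ be the smallest maximizer of $\Phi_k$ in $E'$. Then*

1. *$\mathrm{size}(V)\le k\dim(V\cap F)$;*
2. *$V$ contains every minimal completion $W\subseteq E'$ with $\mathrm{size}(W)\le k$.*

Algorithm 3 alternates the two subroutines and then fits the parameters by regression, as in [1].

---
**Algorithm 3** Spectral learning of a small completion

**Input:** statistics for $f$, $\mathcal T$, $\mathcal H$.

For $k=0,1,\dots,|\mathcal T|$:

1. $U:=\mathrm{range}(P_{\mathcal T,\mathcal H})$.
2. Repeat $U:=\mathrm{Prune}(\mathrm{Shrink}(U,k))$ until the number of columns stops decreasing.
3. If appending the column $P_{\epsilon,\mathcal H}^\top$ increases the rank of $P_{\mathcal T,\mathcal H}^\top U$, go to the next $k$.
4. Set $U_{\mathcal T}:=U\cdot\mathrm{range}((L_\epsilon U)^\top)$ and $X:=\begin{bmatrix}U_{\mathcal T}^\top P_{\mathcal T,\mathcal H}\\ P_{f,\mathcal H}\end{bmatrix}$, and stop.

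**Output:** $z(\epsilon):=U_{\mathcal T}^\top P_{\mathcal T,\{\epsilon\}}$, $\ B_o:=U_{\mathcal T}^\top P_{o\mathcal T,\mathcal H}X^\dagger$, $\ \beta_o^\top:=P_{o,\mathcal H}X^\dagger$, where $\dagger$ is the pseudo-inverse.

---

The number of SVDs and the sizes of all matrices are polynomial in $|\mathcal T|$, $|\mathcal H|$, $|\mathcal O|$, and $m$.

**Theorem 1** (Near-minimality). *Suppose $c_{\mathcal T}<\infty$ and $\mathcal H$ is separating. Given exact statistics, with probability one Algorithm 3 returns an exact PSR-$f$ of size at most*

$$r\cdot c_{\mathcal T},\qquad\text{where } r=\dim(E\cap F)\le m.$$

*If $\mathcal T$ consists of ordinary tests, then $r\le\mathrm{rank}(f;M)$, and the size is also at most $\mathrm{rank}(M)-\mathrm{rank}(f;M)$.*

Proofs for this section are in Appendix B. For linearly relevant $f$ and core tests, Prop. 3 turns the bound into $\mathrm{rank}(f;M)\cdot c(f;M)$, however large $\mathrm{rank}(M)$ may be.

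**Exact minimality** Let $c'(f;M)$ be the least size of a completion with $\dim(W\cap F)\ge2$. Such a completion must also forecast some nonconstant combination of the features. When that is expensive, the algorithm loses nothing.

**Corollary 1.** *In Theorem 1, if $r\,c_{\mathcal T}<c'(f;M)$, the output has size exactly $c_{\mathcal T}$. In particular, with core tests and a single nonconstant, linearly relevant feature, the output has size exactly $c(f;M)$ whenever $c(f;M)<(\mathrm{rank}(M)-2)/2$.*

**Learning from data** Given $N$ independent trajectories long enough to estimate the statistics, we run Algorithm 3 on the empirical estimates. In every SVD and rank test, singular values below $N^{-1/4}$ are treated as zero.

**Theorem 2** (Consistency). *Under the assumptions of Theorem 1, the learned model has the same size as with exact statistics, with probability tending to one. For every fixed $x$, its prediction satisfies $\hat P(x)-P(x)=O_P(N^{-1/2})$.*

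The constants in this rate depend on the instance, including the singular values encountered by the algorithm.

## 5 Limits of Efficient Algorithms

Without side information, the minimal size is a matrix rank. With side information, it can encode the length of a shortest integer solution to a linear system.

**Proposition 4.** *Let $G$ be a nonzero integer matrix with $n$ columns, $y$ an integer vector, and $K\ge1$ an integer given in unary. Let $\lambda=\min\{\|w\|_1:w\in\mathbb Z^n,\ Gw=y\}$, possibly infinite. In polynomial time one can construct a rational HMM $M$ over $\{0,1\}$, a linearly relevant $f$ with $m=O(n^2K)$, core tests, separating histories, and their exact statistics, such that*

$$\min(\lambda/2,\,K)-1\le c(f;M)\le\lambda+1.$$

We use the standard Learning With Errors (LWE) assumption [9] in the following form. Let $Q$ be any polynomially bounded prime modulus. Draw $A\in\mathbb Z_Q^{2\nu\times\nu}$ and $\sigma\in\mathbb Z_Q^\nu$ uniformly, and let $e$ have independent rounded Gaussian entries of standard deviation $\sqrt\nu$. The assumption is that no randomized polynomial-time algorithm distinguishes $(A,A\sigma+e)$ from a uniform pair with constant advantage.

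**Theorem 3** (Hardness). *Consider binary HMMs with linearly relevant $f$, given exact statistics on core tests and separating histories.*

1. *It is NP-hard to approximate $c(f;M)$ within any constant factor.*
2. *Under the LWE assumption, for every $\delta\in(0,1)$, no randomized polynomial-time algorithm approximates $c(f;M)$ within a factor $m^{1-\delta}$.*

The proofs are in Appendix C. On these same inputs Theorem 1 achieves the factor $m$, so its exponent is optimal under LWE.

## 6 Related Work

The closest work is [1], which builds on memory-based PSRs [10]. Its consistency results require tests that are core with respect to $f$, and its minimality theorem concerns those test sets. We optimize over all exact models with the same update rule.

In control theory, closed spaces are called controlled invariant subspaces. For a single operator, finding a smallest one that covers a target is the dynamic cover problem of Wonham and Morse [11], which Antoulas [12] solved using partial realizations. A PSR-$f$ has one operator per observation, and Theorem 3 shows that two already make the problem hard. Pruning is the classical computation of the *largest* controlled invariant subspace; see [13] for families of operators. We know of no earlier approximation guarantee for the smallest one with several operators.

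Maximizing Eq.(3) is a weighted shrunk subspace problem. Polynomial-time algorithms for such problems are known [14, 15, 16]. Lemma 1 is a variant suited to SVDs, and it rests on the theory of noncommutative rank [6, 7, 8]. Our contribution is the link to minimal completions in Lemma 2. A related dimension-ratio threshold appears in the robust subspace recovery of Hardt and Moitra [17].

Our reduction uses Prony's classical principle that moments satisfying a short recurrence come from few points. Low-rank moment constraints also drive hardness results for matrix rank over finite fields [18] and for the closest vector problem (see [19]). Here they are used to reduce from a lattice problem.

## 7 Conclusions

The state needed to complete a representation can be exponentially smaller than the number of core tests. A spectral algorithm comes within a factor $m$ of the minimum, and under LWE no efficient algorithm achieves $m^{1-\delta}$. Our guarantees concern exact models, the statistical analysis is asymptotic, and the matrices in Algorithm 2 are too large for direct practical use. Smaller sketches, finite-sample bounds, and approximate completions are natural next steps.

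## Appendix

## A Proofs of Sec. 3

***Proof of Prop. 1.*** Let $v=Pz$. After clearing denominators and multiplying by $P(h)$, Eq.(1) is equivalent to

$$S_oP=\beta_o^\top\begin{bmatrix}v\\ Pf\end{bmatrix},\qquad S_ov=B_o\begin{bmatrix}v\\ Pf\end{bmatrix}.\tag{4}$$

So an exact model of size $s$ gives the completion $\mathrm{span}\{P,v_1,\dots,v_s\}$, of size at most $s$.

Conversely, let $W$ be a completion of size $s$, and let $v_1,\dots,v_s$ be a basis of a complement of $W\cap F$ in $W$. Closedness gives coefficients satisfying Eq.(4), and $z=v/P$ is an exact model. $\square$

The proof also shows that a completion of size $s$ contains a completion of dimension $s+1$.

***Proof of Prop. 2.*** The window of the last $\ell$ symbols is a Markov chain, and every window is reachable. Two windows that differ only in their oldest symbol have the same two successors. After permuting rows and columns, the transition matrix is therefore block diagonal, with blocks

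$$\begin{bmatrix}1-a&a\\ 3/4-a&a+1/4\end{bmatrix}$$

of determinant $1/4$. Its $\ell$-th power, which lists the probabilities of all tests of length $\ell$ given each window, is thus invertible. Hence $R$ consists of $P$ times all functions of the window. This gives $\mathrm{rank}(M)=2^\ell$ and $\mathrm{rank}(f;M)=2$.

We have $S_oP\in\mathrm{span}\{P,P\,\mathrm{lag}_1,P\,\mathrm{lag}_\ell\}$ and $S_o(P\,\mathrm{lag}_1)=o\,S_oP$. So $W=\mathrm{span}\{P,P\,\mathrm{lag}_1\}$ is a completion of size one. Size zero is impossible because $S_1P\notin F$.

The modified feature takes different values at $\epsilon$ and $0$, which have the same window. Hence $R\cap F=\mathrm{span}\{P\}$. The indicator of $\epsilon$ is annihilated by every $S_o$, and adding it to $W$ gives a completion for the modified features. $\square$

***Proof of Prop. 3.*** Let $W$ be a completion of size $c=c(f;M)$. It suffices to find a completion inside $W\cap E$, since size is monotone under inclusion.

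(1) For $v\in W\cap R$, write $S_ov=w+u$ with $w\in W$ and $u\in F\subseteq R$. Then $w=S_ov-u\in R$. So $W\cap R$ is a completion.

(2) Let $E_j$ be the span of the feature tests of length at most $j$. Then $E_0=F$ and $S_oE_j\subseteq E_{j+1}$. The increasing chain $W_j=W\cap E_j$ starts at codimension $c$ in $W$, so $W_j=W_{j+1}$ for some $j\le c$. For $v\in W_j$, write $S_ov=w+u$ as before. Then $w\in W_{j+1}=W_j$, so $W_j$ is a completion. $\square$

## B Proofs of Sec. 4

We use the following known result. It combines the formula for noncommutative rank in [6] with its description by blow-ups in [7] and [8, Lemma 1.8 and Corollary 3.2].

**Fact.** *Let $\mathcal B$ be a linear space of real $n_1\times n_2$ matrices, and let $d\ge\max(n_1,n_2)$. Writing $\mathcal B(C)=\sum_{B\in\mathcal B}BC$,*

$$\min_{A\in\mathbb R^{d\times d}\otimes\mathcal B}\dim\ker A=d\cdot\max_{C\subseteq\mathbb R^{n_2}}\big(\dim C-\dim\mathcal B(C)\big),$$

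*where the maximum is over subspaces.*

***Proof of Lemma 1.*** View each $L_o$ as a map from $E'$ to $\mathbb R^{\mathcal H}$. Put $L(V)=\sum_{o\in\bar{\mathcal O}}L_oV$. Since $\mathcal H$ is separating, $\dim L(V)=\dim(V^+/F)$. Let $\Phi^*$ be the maximum of $\Phi_k$, and let $L_Z=\sum_oZ_o\otimes L_o$.

The *support* of a subspace $C\subseteq\mathbb R^j\otimes E'$ is the smallest $V$ with $C\subseteq\mathbb R^j\otimes V$. Algorithm 2 returns the support of $\ker L_Z$.

*The smallest kernel.* Apply the Fact to $\mathcal B=\{L_Z:Z_o\in\mathbb R^{q\times p}\}$. If $C\subseteq\mathbb R^p\otimes E'$ has support $V$, then $\mathcal B(C)=\mathbb R^q\otimes L(V)$. Also $\dim C\le p\dim V$, with equality when $C=\mathbb R^p\otimes V$. Therefore, for every $j\ge d_0:=q(|\mathcal T|+|\mathcal H|)$,

$$\min_{Z_o\in\mathbb R^{jq\times jp}}\dim\ker L_Z=j\,\Phi^*.\tag{5}$$

Call $Z$ *optimal of order $j$* if it attains this minimum. Almost every $Z$ is optimal, since a nonzero minor witnesses maximal rank. The same statements hold with $E'$ replaced by any of its subspaces.

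*Supports lie in every maximizer.* If $V$ is a maximizer, then $L_Z$ maps $\mathbb R^{jp}\otimes V$ into $\mathbb R^{jq}\otimes L(V)$. This restriction has a kernel of dimension at least $j\Phi^*$. For optimal $Z$ it must be the whole kernel, so the support of $\ker L_Z$ lies in $V$.

*Supports span a maximizer.* Let $V_0$ be the sum of the supports of $\ker L_Z$ over all optimal $Z$ of order $d_0$. Then $V_0$ lies in every maximizer. Choose $Z$ of order $d_0$ that is optimal both for $E'$ and for $V_0$. The two kernels coincide, by the definition of $V_0$. By Eq.(5), the maximum of $\Phi_k$ within $V_0$ is also $\Phi^*$. So $V_0$ contains a maximizer, and is therefore the smallest maximizer.

*One draw suffices.* Since $\dim V_0\le|\mathcal T|$, some $|\mathcal T|$ optimal tuples of order $d_0$, with repetition allowed, have supports that span $V_0$. Their block diagonal sum $Z^0$ is optimal of order $d=|\mathcal T|d_0$, and its kernel has support $V_0$.

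Let $\Delta(Z)$ be a minor of $L_Z$ of largest order that is nonzero at $Z^0$. Wherever $\Delta\ne0$, the tuple $Z$ is optimal, and Cramer's rule gives a kernel basis whose entries are polynomials in $Z$. Arrange the blocks of these basis vectors as the columns of one matrix. Some minor $\Delta'(Z)$ of that matrix, of order $\dim V_0$, is nonzero at $Z^0$.

Wherever $\Delta\Delta'\ne0$, the support lies in $V_0$ and has dimension at least $\dim V_0$, so it equals $V_0$. This event has probability one. $\square$

***Proof of Lemma 2.*** (1) The case $V=0$ is trivial. Otherwise the zero space is not a maximizer, so $\Phi_k(V)\ge1$. Let $g=\dim(V\cap F)\le m$ and $s=\mathrm{size}(V)$. Since $\dim(V^+/F)\ge s$,

$$1\le p(s+g)-qs=(km+1)g-ms.$$

Thus $ms\le kmg+g-1<m(kg+1)$, which gives $s\le kg$.

(2) Let

$$x=\dim W-\dim(W\cap V),\qquad y=\dim W-\dim(W\cap V^+).$$

Then $y\le x$, and $y\le\mathrm{size}(W)\le k$ because $F\subseteq V^+$. Since $W$ is closed, $(V+W)^+=V^++W$. Hence

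$$\Phi_k(V+W)-\Phi_k(V)=px-qy.$$

If $x\ge y+1$, this is at least $p-my\ge1$, contradicting the maximality of $V$. So $x=y$, that is,

$$W':=W\cap V=W\cap V^+.$$

We claim that $W'$ is a completion. First, $P\in W\cap F\subseteq W\cap V^+=W'$. Next, take $v\in W'$ and write $S_ov=w+u$ with $w\in W$ and $u\in F$. Since $v\in V$, we have $w=S_ov-u\in V^+$, and so $w\in W'$. This proves the claim. Minimality of $W$ now gives $W=W'\subseteq V$. $\square$

***Proof of Theorem 1.*** For each $k$, Line 2 ends within $|\mathcal T|+1$ rounds. With probability one, every call to Shrink behaves as in Lemma 1. The resulting space $V$ is unchanged by both subroutines. So it is closed and, by Lemma 2(1),

$$\mathrm{size}(V)\le k\dim(V\cap F).\tag{6}$$

Line 3 tests whether $P\in V$.

Let $W\subseteq E$ be a minimal completion of size $c_{\mathcal T}\le|\mathcal T|$. When $k=c_{\mathcal T}$, Shrink retains $W$ by Lemma 2(2), and Prune retains it because it is closed. Hence the algorithm stops at some $k\le c_{\mathcal T}$ with a completion $V$. By Eq.(6), its size is at most $r\,c_{\mathcal T}$.

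The kernel of $L_\epsilon U$ represents $V\cap F$, so Line 4 selects a basis of a complement of $V\cap F$ in $V$. Together with $Pf$, this is a basis of $V+F$. Since $\mathcal H$ is separating, $X$ has full row rank, and the regressions recover the unique coefficients in Eq.(4). The model is therefore exact.

For ordinary tests we have $V\subseteq E\subseteq R$, which gives the last two claims. $\square$

**Bit complexity** On rational inputs, the output size can also be computed in randomized polynomial time on a Turing machine, which is the model in Theorem 3. Only subspaces matter, so Gaussian elimination and rational orthogonal projectors can replace SVDs. The polynomial $\Delta\Delta'$ has polynomially bounded degree. By the Schwartz–Zippel lemma, random integers of polynomial length can therefore replace the Gaussian entries. What remains is polynomially many field operations and zero tests. These can be simulated modulo a random prime [21], even if the intermediate rationals are long.

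***Proof of Corollary 1.*** The output completion $V$ has size less than $c'(f;M)$, so $\dim(V\cap F)=1$. Eq.(6) then gives $\mathrm{size}(V)\le c_{\mathcal T}$.

In the special case, $m=r=2$. A completion with $\dim(W\cap F)=2$ contains $F$, so it is shift-invariant and contains $R$. Thus $c'(f;M)=\mathrm{rank}(M)-2$, and Prop. 3(1) finishes the proof. $\square$

***Proof of Theorem 2.*** Condition on Gaussian draws for which the exact run succeeds, and use them in both the exact and the empirical run. All input errors are $O_P(N^{-1/2})$.

Suppose $\hat A=A+O_P(N^{-1/2})$, where the singular values of $A$ are fixed. By Weyl's inequality, thresholding at $N^{-1/4}$ recovers $\mathrm{rank}(A)$ with probability tending to one. By Wedin's theorem [20], the projectors onto the estimated range and null space have error $O_P(N^{-1/2})$. Each computed orthonormal basis is therefore within $O_P(N^{-1/2})$ of some orthonormal basis of the true subspace.

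In the exact run, changing earlier choices of orthonormal bases multiplies later SVD inputs on the left and right by orthogonal matrices. Their singular values do not depend on those choices. We may thus apply the preceding argument inductively to the boundedly many steps, choosing the exact bases to match the empirical ones. With probability tending to one, the two runs make identical rank decisions.

Since $X$ has full row rank, the learned parameters are within $O_P(N^{-1/2})$ of an exact output. The exact outputs differ by orthogonal changes of basis, so they form a compact set. For fixed $x$, the prediction is a rational function of the parameters whose denominators are positive on this set. It is therefore Lipschitz in a neighborhood of the set, which proves the rate. $\square$

## C Proofs of Sec. 5

***Proof of Prop. 4.*** The construction makes a completion encode a walk whose steps are columns of $G$.

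**One equation** Let $B=2K\max|G_{ij}|+\max|y_i|+1$, and define

$$a_j=\sum_iB^{i-1}G_{ij},\qquad\gamma=\sum_iB^{i-1}y_i.$$

Then $Gw=y$ implies $\sum_ja_jw_j=\gamma$. The converse holds for integer $w$ with $\|w\|_1\le2K$, because every entry of $Gw-y$ is then smaller than $B$ in absolute value. Since $G\ne0$, some $a_j$ is nonzero.

**Moments** Put $\tau=(n+1)K+2$, and let $\mathcal P$ be the real polynomials in $\zeta$ of degree less than $\tau$. Let $\mathcal A$ be the space of tuples $(\xi,\mu_1,\dots,\mu_n)$, with $\xi\in\mathbb R$ and each $\mu_j$ a linear functional on $\mathcal P$, such that

$$\sum_j\mu_j\big(g(\zeta+a_j)-g(\zeta)\big)=\xi\,\big(g(\gamma)-g(0)\big)\qquad\text{for all }g\in\mathcal P.\tag{7}$$

There is a tuple with $\xi=1$. Indeed, for $a_j\ne0$ the map $g\mapsto g(\zeta+a_j)-g(\zeta)$ annihilates only constants, so $g\mapsto g(\gamma)-g(0)$ factors through it. Compute a rational basis $\alpha_0,\dots,\alpha_J$ of $\mathcal A$ in which $\alpha_0$ has $\xi=1$ and the others have $\xi=0$. Here $J\le n\tau$.

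Adjoin independent vectors $e_{j,i}$ for $1\le j\le n$ and $0\le i\le\tau$. Let $x_1,\dots,x_D$ be the list

$$\alpha_0,\ \alpha_1,\dots,\alpha_J,\quad e_{1,\tau},\dots,e_{1,0},\quad\dots,\quad e_{n,\tau},\dots,e_{n,0}.$$

Call $\alpha_1,\dots,\alpha_J$ and $e_{1,\tau},\dots,e_{n,\tau}$ *marked*. Define linear maps by $A_0x_i=x_{i+1}$ for $i<D$, $A_0x_D=0$, and

$$A_1(\xi,\mu_1,\dots,\mu_n)=\sum_j\sum_{i<\tau}\mu_j(\zeta^i)\,e_{j,i},\qquad A_1e_{j,i}=0.$$

Modulo marked vectors, $A_0$ annihilates $\mathcal A$ and each $e_{j,0}$. It sends $e_{j,i}$ to $e_{j,i-1}$ for $i\ge1$.

**The HMM** Choose an integer $\Lambda\ge1$ with $\|uA_o\|_1\le\Lambda\|u\|_1$ for all row vectors $u$, and let $\theta=1/(2\Lambda+2)$. Adjoin one more vector $x_0$ and put

$$\tilde A_ox_0=\tfrac12x_0+(-1)^o\theta x_1,\qquad\tilde A_ox_i=\theta A_ox_i\quad(i\ge1).$$

Let $\omega$ be the functional that equals one on $x_0$ and $x_D$, and zero on the other basis vectors. Regard each vector $x$ as the function

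$$x(o_1\cdots o_l)=\omega(\tilde A_{o_1}\cdots\tilde A_{o_l}x).$$

Then $S_o$ acts as $\tilde A_o$. Set $P=x_0$.

To see that $P$ is an HMM, write $(\pi,u)$ for the row vector $(x_0(h),x_1(h),\dots,x_D(h))$. Reading $o$ maps it to

$$\big(\pi/2+(-1)^o\theta u_1,\ \theta uA_o\big).$$

Since $\theta\Lambda=1/2-\theta$, this map preserves the cone $\|u\|_1\le\pi$. The cone is generated by the $2D$ vectors with $\pi=1$ and $u$ a signed coordinate vector, and the initial vector is one of them.

Expand the image of each generator under each symbol as a nonnegative rational combination of generators. For a fixed generator, the coefficients over both symbols sum to one. They are thus the joint emission and transition probabilities of an HMM that generates $P$. Storing the symbol in the hidden state gives the usual state-emitting form. Also $P(o|h)\ge1/2-\theta\ge1/4$, so all probabilities are positive.

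**Tests, histories, and features** Let $\mathcal T=\mathcal H=\{0^l:0\le l\le D\}$. For $i\ge1$ we have $x_i(0^l)=\theta^l\,\mathbb I[i+l=D]$, while $x_0(0^D)>0$. So $x_0,\dots,x_D$ are linearly independent on $\mathcal H$. Their span is shift-invariant, and

$$x_i=\theta^{-i}S_0^{i-1}(S_0-\tfrac12)P\qquad(i\ge1).$$

Hence their span is $R$, and $\mathcal T$ is core.

Let $f$ consist of the constant and the functions $x_i/P$ for marked $x_i$. Then $F\subseteq R$, the set $\mathcal H$ is separating, and $m=1+J+n=O(n^2K)$. Everything above is computable in polynomial time. Below, $\equiv$ means equality modulo $F$.

**Upper bound** Suppose $\lambda<\infty$. A shortest solution gives a walk from $0$ to $\gamma$ with $\lambda$ steps of the form $\pm a_j$. Start with all $\mu_j=0$. For a step from $\rho$ to $\rho+a_j$, add evaluation at $\rho$ to $\mu_j$. For a step from $\rho+a_j$ to $\rho$, subtract it. Eq.(7) telescopes, so $\alpha=(1,\mu_1,\dots,\mu_n)$ lies in $\mathcal A$.

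Let $W$ be spanned by $P$, $\alpha$, and the vectors $u_{j,\rho}=\sum_{i=0}^\tau\rho^ie_{j,i}$, one for each step. Then

$$S_oP\equiv\pm\theta\alpha,\qquad S_0\alpha\equiv0,\qquad S_1\alpha\equiv\theta\sum_{\text{steps}}\pm u_{j,\rho},\qquad S_0u_{j,\rho}\equiv\theta\rho\,u_{j,\rho},\qquad S_1u_{j,\rho}=0.$$

So $W$ is a completion of size at most $\lambda+1$.

**Lower bound** Let $c=c(f;M)$. If $c+1>K$ there is nothing to prove, so suppose $c+1\le K$. By Prop. 3(1) and the proof of Prop. 1, there is a completion $W\subseteq R$ of dimension $c+1$.

Closedness applied to $P$ gives $v\in W$ with $v\equiv\alpha_0$. After subtracting a multiple of $P$, the vector $v$ is the sum of some $\alpha=(1,\mu_1,\dots,\mu_n)\in\mathcal A$ and a combination of the $e_{j,\tau}$. Closedness applied to $v$ then gives $v'\in W$ with $v'\equiv A_1\alpha$.

Choose a linear map $\Gamma:W\to W$ with $\Gamma u\equiv\theta^{-1}S_0u$ for all $u\in W$. Let $e^*_{j,i}$ denote the coordinate of $e_{j,i}$. For $i<\tau$ this coordinate vanishes on $F$, so $e^*_{j,i}(\Gamma u)=e^*_{j,i+1}(u)$. Consequently,

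$$e^*_{j,0}(\Gamma^iv')=e^*_{j,i}(v')=\mu_j(\zeta^i)\qquad(i<\tau).$$

Let $\chi$ be the characteristic polynomial of $\Gamma$, of degree $c+1$. By the Cayley–Hamilton theorem, every $\mu_j$ vanishes on the multiples of $\chi$ in $\mathcal P$. This statement and Eq.(7) extend to complex coefficients by linearity.

Form a graph on $\mathbb C$ with an edge $\{\rho,\rho+a_j\}$ for each root $\rho$ of $\chi$ and each $j$. We claim that $0$ and $\gamma$ are connected. Suppose not. The polynomial

$$\Psi(\zeta)=\zeta(\zeta-\gamma)\,\chi(\zeta)\prod_j\chi(\zeta-a_j)$$

has degree $(n+1)(c+1)+2\le\tau$. Hermite interpolation gives a polynomial $g$ of degree less than $\tau$ that agrees with a constant at each root of $\Psi$, to the multiplicity of that root. Take the constant to be $1$ on the component of $\gamma$ and $0$ elsewhere.

If $\rho$ is a root of $\chi$, then $\rho$ and $\rho+a_j$ receive the same constant, each to at least the multiplicity of $\rho$ in $\chi$. Hence $\chi$ divides $g(\zeta+a_j)-g(\zeta)$ for every $j$. The left side of Eq.(7) is then $0$ and the right side is $1$. This contradiction proves the claim.

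Take a simple path from $0$ to $\gamma$. Every edge has an endpoint among the at most $c+1$ roots of $\chi$, so the path has at most $2(c+1)\le2K$ edges. Its signed steps give an integer $w$ with $\sum_ja_jw_j=\gamma$ and $\|w\|_1\le2(c+1)$. Therefore $Gw=y$ and $\lambda\le2(c+1)$. $\square$

***Proof of Theorem 3.*** (1) For every integer constant $C$, it is NP-hard to distinguish set systems that have an exact cover by at most $s$ sets from those in which every cover uses more than $Cs$ sets [22, 23]. Let $G$ be the incidence matrix, $y$ the all-ones vector, and $K=Cs$.

In the first case, Prop. 4 gives $c(f;M)\le s+1\le2s$. In the second, the support of any integer solution is a cover, so $\lambda>Cs$ and $c(f;M)\ge(C/2-1)s$. The ratio grows without bound with $C$.

(2) Fix an integer $C>5/\delta$. Let $K=\nu^C$, and take a prime $Q$ between $2(4K+1)^2$ and $4(4K+1)^2$. Given an LWE challenge $(A,u)$, the matrix $A$ has rank $\nu$ modulo $Q$ with probability $1-o(1)$.

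Compute $A'\in\{0,\dots,Q-1\}^{\nu\times2\nu}$ of rank $\nu$ modulo $Q$ with $A'A=0$ modulo $Q$. Apply Prop. 4 to

$$G=[A'\ \ QI_\nu],\qquad y=A'u\bmod Q.$$

Here $n=3\nu$ and $m=O(\nu^{C+2})$.

Suppose $u=A\sigma+e$. With probability $1-o(1)$ we have $\|e\|_\infty\le\nu$. Then $A'e+Qe'=y$ for an integer vector $e'$ with $\|e'\|_\infty\le2\nu^2+1$. Thus $\lambda\le5\nu^3$ and $c(f;M)\le5\nu^3+1$.

Suppose instead that $u$ is uniform. Then $y$ is uniform given $A$. At most $(4K+1)^{2\nu}$ values of $y$ admit a solution of norm at most $2K$, and this is at most a $2^{-\nu}$ fraction of all $Q^\nu$ values. So with probability $1-o(1)$ we have $\lambda>2K$ and $c(f;M)\ge K-1$.

Finally,

$$m^{1-\delta}(5\nu^3+1)=O(\nu^{C+5-C\delta})=o(K).$$

An $m^{1-\delta}$-approximation would therefore distinguish the two cases, contradicting the LWE assumption. $\square$
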